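\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{asu}{Assumption}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newdefinition{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\vs}{\varsigma}
\newcommand{\hc}{\widehat{c}}
\newcommand{\tc}{\widetilde{c}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}
\title{Linear spectral statistics of the high-dimensional spot volatility matrix over long windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The realized spot volatility matrix of $p$ assets is a sample covariance matrix of $k_n$ out of $n$ high-frequency returns, whose covariance moves over time and reacts to earlier returns. For $p\asymp k_n$, Liu, Liu, Liu and Zhou (2025) state a central limit theorem for its linear spectral statistics, which requires $k_n=o(n^{2/7})$ when the volatility is diffusive. We prove a central limit theorem with the same Gaussian limit for all $k_n=o(n)$. The centering solves a Mar\v{c}enko--Pastur type system driven by the volatility path. Every asset may have a leverage effect, subject to a bound on two Malliavin derivatives, and the order of this bound is sharp. We also find the sharp conditions for centering at the window average of the volatility matrix and, under arbitrary leverage, at its spot value. The latter result corrects the earlier theorem. As applications, we extend the existing identity and sphericity tests to $k_n=o(\sqrt n)$ and obtain a sphericity test valid for $k_n=o(n)$.
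\end{abstract}
\end{frontmatter}

\section{Introduction}

When the dimension is proportional to the sample size, the spectrum of a sample covariance matrix is described to first order by the Mar\v{c}enko--Pastur equation (Silverstein, 1995). To second order it is described by the central limit theorem (CLT) for linear spectral statistics of Bai and Silverstein (2004). CLTs are also available for heterogeneous samples. See Hachem et al.\ (2008) for variance profiles, Bai et al.\ (2019) and Ren et al.\ (2026) for separable models, and Hazarika and Paul (2026) for superpositions of separable models. There the covariance structure is nonrandom or independent of the noise. High-frequency returns are different, because of the leverage effect: the noise in one return changes the covariance of all later returns.

For the realized integrated volatility matrix, Zheng and Li (2011) found the limiting spectral distribution when the volatility is a scalar process times a fixed matrix and depends on only $o(p)$ of the driving Brownian motions. Heinrich and Podolskij (2014) computed limiting moments for time-varying matrix integrands. Yang et al.\ (2021) proved a CLT for self-normalized observations with a scalar volatility factor.

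The closest work is Liu, Liu, Liu and Zhou (2025), hereafter LLLZ. They study the spot estimator built from $k_n\asymp p$ of $n$ returns, with $q$ Brownian motions and volatility entries of H\"older order $\gamma$. Their Theorem 2 asserts the Bai--Silverstein CLT, centered at the spot volatility matrix, when $qp^{2\gamma+3/2}/n^{2\gamma}\to0$ and $p^{3/2}/n\to0$. A nonsingular volatility matrix needs $q\ge p$. For $\gamma=1/2$ the condition therefore forces $p=o(n^{2/7})$, and $n^{2/7}$ is about $11$ for one day of five-second returns.

Our main result, Theorem \ref{thm:clt}, replaces $o(n^{2/7})$ by $o(n)$, which is the whole range of spot estimation. The limit is unchanged, but the centering follows the volatility path through the window. No factor structure or commutativity is needed. The leverage effect must be smooth in a sense satisfied by standard stochastic volatility models, and an example shows that the order of this requirement is sharp. Theorem \ref{thm:cen} gives the sharp ranges of two simpler centerings, and a compensated CLT that needs no condition on the leverage effect. We also show that Theorem 2 of LLLZ does not hold as stated, and we give the corrected rate condition.

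The proof interpolates between the observed returns and returns with the same volatility path but independent noise. Gaussian interpolation and the Poincar\'e inequality are classical tools for random matrices (Pastur and Shcherbina, 2011). Malliavin differentiability of the volatility was used by Koike (2019) for entrywise inference on realized covariances. The main new step here is the estimate of the term that leverage adds to the interpolation formula.

Section \ref{sec:setup} gives the model and assumptions. Section \ref{sec:asy} contains the limit theorems and the examples showing sharpness. Section \ref{sec:app} treats the tests, and Section \ref{sec:conc} concludes.

\textbf{Notations:} We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. We put $\|A\|_\diamond=\max(\|A\|,p^{-1/2}\|A\|_F)$. The empirical spectral distribution (ESD) of $A$ is $F^A$, and $F^{y,A}$ is the generalized Mar\v{c}enko--Pastur law with ratio $y$ and population spectrum $F^A$. The $e_j$ are coordinate vectors. Constants $C$ do not depend on $n$ or $q$.

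\section{Setup and assumptions}\label{sec:setup}

On $(\Omega,\mathcal F,(\mathcal F_s),\mathbf P)$, let the log-prices follow
\[
X_s=X_0+\int_0^s b_{s'}\,ds'+\int_0^s\sigma_{s'}\,dB_{s'},\qquad c_s=\sigma_s\sigma_s^\T,\qquad s\in[0,1].
\]
Here $B$ is a $q$-dimensional Brownian motion, and $b\in\R^p$ and $\sigma\in\R^{p\times q}$ are adapted and c\`adl\`ag. The model may depend on $n$, and $q$ is unrestricted. Throughout, $k=k_n\to\infty$ and $y_n:=p/k\to y\in(0,\infty)$.

Fix $t$, and put $t_n=\lfloor tn\rfloor/n$ and $h=k/n$. The window $J=[t_n,t_n+h]\subset[0,1]$ consists of $k$ sampling intervals $J_1,\dots,J_k$, and $\Delta_j$ denotes the increment over $J_j$. The realized spot volatility matrix and its version with frozen volatility are
\[
\hc=\frac1h\sum_{j=1}^k\Delta_jX(\Delta_jX)^\T,\qquad
\tc=\frac1h\sum_{j=1}^k\sigma_{t_n}\Delta_jB(\sigma_{t_n}\Delta_jB)^\T .
\]
Let $C_j=h^{-1}\int_{J_j}c_s\,ds$, so that $\bar c=\sum_jC_j$ is the window average of $c$.

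\begin{asu}\label{a1}
For a constant $K$, we have $\|\sigma_s\|\le K$ and $|b_s|\le K\sqrt p$ on $J$.
\end{asu}

We measure the movement of the coefficients by
\[
\delta_n^2=\sup_{s\in J}\frac1p\E\|\sigma_s-\sigma_{t_n}\|_F^2,\qquad
\omega_n^2=\sup_{s,s'\in J,\ |s-s'|\le1/n}\frac1p\E|b_s-b_{s'}|^2 .
\]
The next assumption introduces $\ell_n$, the sensitivity of the volatility to the noise in one sampling interval. Fix an orthonormal basis of $L^2(J_j;\R^q)$, and let $\partial_{j\alpha}$ be the Malliavin derivative along its $\alpha$-th element.

\begin{asu}\label{a2}
There is a $\sigma$-field $\mathcal G$, independent of the increments of $B$ on $J$, such that for $s\in J$ the pair $(b_s,\sigma_s)$ is measurable with respect to $\mathcal G$ and the increments of $B$ on $[t_n,s]$. Given $\mathcal G$, we have $\sigma\in\mathbb D^{2,2}(L^2(J;\R^{p\times q}))$. For each $j$ there is a random variable $L_j$ with $\E L_j^8\le\ell_n^8$ such that, for almost all $s\in J$:
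\begin{enumerate}[label=(\roman*)]
\item the block row and the block column formed by $(\partial_{j\alpha}\sigma_s)_\alpha$ have spectral norm at most $L_j$;
\item the block matrix $(\partial_{j\alpha'}\partial_{j\alpha}\sigma_s)_{\alpha',\alpha}$ has $\|\cdot\|_\diamond$-norm at most $L_j^2$.
\end{enumerate}
\end{asu}

The block row has $p$ rows, so (i) implies $\sum_\alpha\|\partial_{j\alpha}\sigma_s\|_F^2\le pL_j^2$.

\begin{rmk}\label{rmk:ex}
If $(b,\sigma)$ is independent of $B$, then $\ell_n=0$, however rough the volatility is. For leverage on every asset, take
\[
\sigma_s=\diag\big(\phi_i(Y^i_s)\big)\Lambda_s,\qquad Y^i_s=\zeta^i_s+\int_0^sK_i(s,s')^\T dB_{s'} .
\]
Here $(\zeta,\Lambda)$ is independent of $B$, the quantities $\|\Lambda_s\|,\phi_i,\phi_i',\phi_i''$ are uniformly bounded, and the kernels are nonrandom with $|K_i(s,s')|\le C(s-s')^{\gamma-1/2}$, $0<\gamma\le1/2$. The coordinate vector $x_i$ of $K_i(s,\cdot)$ in $L^2(J_j;\R^q)$ satisfies $|x_i|\le Cn^{-\gamma}$. We have $\partial_{j\alpha}\sigma_s=\diag(\phi_i'x_{i\alpha})\Lambda_s$. Apart from the factor $\Lambda_s$, the second derivative is the direct sum of the $p$ rank one matrices $\phi_i''x_ix_i^\T$. Hence $\ell_n=O(n^{-\gamma})$. This covers diffusive and rough volatility, with idiosyncratic or common leverage.

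The $Y^i$ may instead be scalar diffusions whose smooth coefficients and their derivatives are uniformly bounded. The moment bounds in Nualart (2006, Section 2.2) and a union bound over $i$ then give $\ell_n=O(p^{\varepsilon}n^{-1/2})$ for every $\varepsilon>0$.
\end{rmk}

\section{Asymptotic results}\label{sec:asy}

We rescale the window to $[0,1]$ by putting $W_r=h^{-1/2}(B_{t_n+hr}-B_{t_n})$, $\vs_r=\sigma_{t_n+hr}$, $\Xi_r=\vs_r-\vs_0$ and $I_j=((j-1)/k,j/k]$. This does not change the $\partial_{j\alpha}$, and we denote the rescaled basis functions by $\varphi_{j\alpha}$. Let $W'$ be a Brownian motion independent of everything else, let $\E'$ be the expectation over $W'$, and put $W^\theta=W\cos\theta+W'\sin\theta$.

For a $p\times q$ matrix process $A$, let $\cI^\theta(A)$ be the $p\times k$ matrix with columns $\int_{I_j}A\,dW^\theta$. On block matrices, $\cI^\theta$ acts block by block. Write $\cI=\cI^0$ and $\cI'=\cI^{\pi/2}$. Then
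\[
\hc=\widehat U\widehat U^\T,\quad \tc=VV^\T,\qquad\text{where}\quad \widehat U=U+M,\quad U=\cI(\vs),\quad V=\cI(\vs_0).
\]
The drift matrix $M$ has columns $m_j=h^{-1/2}\int_{J_j}b_s\,ds$, so $|m_j|\le Cn^{-1/2}$ and $\|M\|_F^2\le Ch$.

\subsection{Empirical spectral distribution (ESD)}

The centering comes from the following known first-order result, written in our normalization.

\begin{pro}[Benaych-Georges and Couillet, 2016, Theorem 1, Propositions 3 and 5]\label{pro:mix}
Fix $p$, $k$ and nonnegative definite $p\times p$ matrices $C_1,\dots,C_k$. The system
\begin{equation}\label{mp}
\Pi(z)=\Big(\sum_{j=1}^k\frac{C_j}{1+\eta_j(z)}-z\Id_p\Big)^{-1},\qquad \eta_j(z)=\tr C_j\Pi(z),\qquad \operatorname{Im}z>0,
\end{equation}
has a unique solution for which each $-1/\{z(1+\eta_j(z))\}$ is the Stieltjes transform of a distribution on $[0,\infty)$. The function $p^{-1}\tr\Pi$ is the Stieltjes transform of a compactly supported distribution. Let $Y_N$ be an $Np\times Nk$ matrix with independent centered Gaussian columns, of which $N$ have covariance $N^{-1}\Id_N\otimes C_j$ for each $j$. Then the ESD of $Y_NY_N^\T$ converges almost surely to that distribution as $N\to\infty$.
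\end{pro}

Let $F_n$ be this distribution for the matrices $C_j$ of Section \ref{sec:setup}. It depends only on the volatility path, and it equals $F^{y_n,c}$ for a constant path $c$. Expanding \eqref{mp} at infinity gives
\begin{equation}\label{mom}
p\int x\,dF_n=\tr\bar c,\qquad p\int x^2dF_n=\tr\bar c^{\,2}+\sum_j(\tr C_j)^2 .
\end{equation}
Define $\widehat G_n=p(F^{\hc}-F_n)$ and $\widetilde G_n=p(F^{\tc}-F^{y_n,c_{t_n}})$.

\begin{thm}\label{thm:comp}
Under Assumptions \ref{a1} and \ref{a2}, for any $k\le n$ and $f\in C_c^\infty(\R)$,
\begin{equation}\label{main}
\E\Big|\int f\,d\widehat G_n-\int f\,d\widetilde G_n\Big|\le C\Big(\delta_n+\sqrt k\,\ell_n+k\ell_n^2+\frac1{\sqrt k}+\sqrt{\frac kn}+\frac{k\omega_n}{\sqrt n}\Big).
\end{equation}
Moreover $\E|\int f\,d\widetilde G_n|\le C$, and therefore
\begin{equation}\label{esd}
\E\Big|\int f\,d(F^{\hc}-F_n)\Big|\le C\big(p^{-1}+\ell_n^2+n^{-1/2}\omega_n\big).
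\end{equation}
\end{thm}

For $t=0$ and $k=n$, the matrix $\hc$ is the realized integrated volatility matrix. Thus \eqref{esd} also describes the ESD of that matrix whenever $\ell_n\to0$. The rate is the optimal $1/p$ when $\ell_n+\omega_n=O(n^{-1/2})$.

We need two lemmas. The first uses the variational method of Catoni and coauthors, as applied to random matrices by Zhivotovskiy (2024). For a single block, a bound of this type is in Koike (2023).

\begin{lem}\label{lem:norm}
Let $A$ be a progressively measurable block matrix with $p\times q$ blocks, and suppose $\|A_r\|_\diamond\le\Lambda$ for almost all $r$, where $\Lambda$ is a random variable. Then for $m\ge1$,
$(\E\|\cI^\theta(A)\|^m)^{1/m}\le C\|\Lambda\|_{L^{2m}}$, where $C$ depends only on $m$ and an upper bound for $p/k$.
\end{lem}
\textit{Proof.} By monotone convergence and scaling, we may assume that there are finitely many blocks and that $\|\Lambda\|_{L^{2m}}=1$. For a vector $\xi$, let $Z_l(\xi)$ collect the entries of $\xi^\T\cI^\theta(A)$ that are integrals over $I_l$. It is the terminal value of a vector martingale with total quadratic variation $q_l(\xi)=\int_{I_l}|A_r^\T\xi|^2dr$. It\^o's formula for $x\mapsto(k^{-1}+|x|^2)^{1/2}$ bounds $|Z_l|-k^{-1/2}-\sqrt k\,q_l/2$ by a martingale increment over $I_l$ with quadratic variation at most $q_l$. Hence, for a unit vector $w\in[0,\infty)^k$,
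\[
\Psi_w(\xi):=k\sum_lw_l\Big(|Z_l|-\frac1{\sqrt k}-\frac{\sqrt k}2q_l\Big)-\frac{k^2}2\sum_lw_l^2q_l
\quad\text{satisfies}\quad \E e^{\Psi_w(\xi)}\le1 .
\]
Put $Y_w=\int e^{\Psi_w}dN(0,\Id/k)$, so that $\E Y_w\le1$. For a unit vector $\xi_0$, the law $N(\xi_0,\Id/k)$ has relative entropy $k/2$ with respect to $N(0,\Id/k)$. Jensen's inequality gives $\int\Psi_w\,dN(\xi_0,\Id/k)\le\log Y_w+k/2$.

Under $N(\xi_0,\Id/k)$, the mean of $|Z_l|$ is at least $|Z_l(\xi_0)|$. The mean of $q_l$ is at most $\nu/k$, where $\nu=(1+p/k)\Lambda^2$. Since $\sum_lw_l\le\sqrt k$,
\[
\sum_lw_l|Z_l(\xi_0)|\le 3/2+\nu+k^{-1}\log Y_w\qquad\text{for all unit vectors }\xi_0 .
\]
Let $w$ range over the entrywise absolute values of a $1/2$-net of the unit sphere with at most $5^k$ points. Then $\|\cI^\theta(A)\|\le3+2\nu+2k^{-1}\log\sum_wY_w$. The claim follows because $\mathbf P(\log\sum_wY_w>k\log5+x)\le e^{-x}$. \hfill$\square$

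\medskip
Let $\mathcal H_j$ be generated by $\mathcal G$ and the increments of $(W,W')$ outside $I_j$, and let $\E_j=\E[\,\cdot\,|\mathcal H_j]$. Write $|\partial_j\xi|^2=\sum_\alpha|\partial_{j\alpha}\xi|^2$.

\begin{lem}\label{lem:dec}
Under Assumption \ref{a2}, let $A$ be a matrix process with $q$ columns, adapted to the filtration generated by $\mathcal G$ and $W$, with $\|A_r\|_\diamond\le\Lambda$. Let the complex random vector $\xi$ be Malliavin differentiable in the increments of $W$ on $I_j$, and not depend on those of $W'$ on $I_j$. Then
\[
\E\Big|\xi^\T\int_{I_j}A\,dW^\theta\Big|\le C\|\Lambda\|_{L^4}\big(k^{-1/2}\|\xi\|_{L^4}+\|\partial_j\xi\|_{L^2}\big).
\]
\end{lem}
\textit{Proof.} On $I_j$, the process $W^\theta$ remains a Brownian motion when the filtration is enlarged by $\mathcal H_j$. By It\^o's isometry, the contribution of $\E_j\xi$ is at most $k^{-1/2}\|\Lambda\,\E_j\xi\|_{L^2}$. For $\xi-\E_j\xi$, use the Cauchy--Schwarz inequality, the Gaussian Poincar\'e inequality $\|\xi-\E_j\xi\|_{L^2}\le\|\partial_j\xi\|_{L^2}$, and $\E|\int_{I_j}A\,dW^\theta|^2\le(p/k)\E\Lambda^2$. \hfill$\square$

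\medskip
\noindent\textit{Proof of Theorem \ref{thm:comp}.} \textit{Step 1: derivatives of the statistic.} For a $p\times k$ matrix $A$, define
\[
\Phi(A)=\tr f(AA^\T),\qquad H(A)=\begin{pmatrix}0&A\\A^\T&0\end{pmatrix},\qquad R=(H(A)-z)^{-1}.
\]
We identify $\R^p$ with the first $p$ coordinates of $\R^{p+k}$ and put $\epsilon_j=e_{p+j}$ and $R_{jj}=\epsilon_j^\T R\epsilon_j$. Up to an additive constant, $2\Phi(A)=\tr f(H(A)^2)$. By the Helffer--Sj\"ostrand formula, $2xf'(x^2)=\int(x-z)^{-1}\mu(dz)$ for a compactly supported complex measure $\mu$ on $\mathbb C\setminus\R$ that integrates every power of $1/|\operatorname{Im}z|$. Hence, for $\xi\in\R^p$,
\begin{equation}\label{der}
\xi^\T\nabla\Phi(A)e_j=\int\xi^\T R\epsilon_j\,d\mu,\qquad
\nabla^2\Phi(A)[\xi e_j^\T,A']=-\int\epsilon_j^\T RH(A')R\xi\,d\mu .
\end{equation}
In estimates involving $R$, we allow $C$ to be a polynomial in $1/|\operatorname{Im}z|$.

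By \eqref{der}, $\|\nabla\Phi\|\le C$, and $\nabla\Phi$ is $C$-Lipschitz in both the spectral and the Frobenius norm. These constants do not depend on the dimensions. The integrand of the Hessian is a sum of two rearranged tensor products of blocks of $R$. So the Hessian, viewed as a $pk\times pk$ matrix, satisfies
\begin{equation}\label{hs}
\|\nabla^2\Phi(A)-\nabla^2\Phi(A')\|_F\le C\sqrt{p+k}\,\|A-A'\|_F .
\end{equation}

\textit{Step 2: interpolation.} Let $\cM(\vs)=\E'\Phi(\cI'(\vs))$, $U^\theta=\cI^\theta(\vs)$ and $g_j=\nabla\Phi(U^\theta)e_j$. Put $a_{j\alpha}=\int_{I_j}\vs_r\varphi_{j\alpha}(r)dr$ and $\beta_{j\alpha}=\cI^\theta(\partial_{j\alpha}\vs)$. Then
\[
\sum_\alpha a_{j\alpha}a_{j\alpha}^\T=C_j,\qquad \|C_j\|\le K^2/k,\qquad \partial_{j\alpha}U^\theta=\cos\theta\,a_{j\alpha}e_j^\T+\beta_{j\alpha}.
\]
Let $\dv$ be the Skorokhod integral with respect to $W$. We use the rules $G\dv(w)=\dv(Gw)+\langle DG,w\rangle$ and $\E\dv(w)^2\le\E\|w\|^2+\E\|Dw\|^2$, with the natural Hilbert norms (Nualart, 2006, Section 1.3).

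Write $\mathcal L=\sum_{j,\alpha}\nabla^2\Phi(U^\theta)[a_{j\alpha}e_j^\T,a_{j\alpha}e_j^\T]$. Integration by parts in $W'$ and in $W$ gives
\[
\E'\langle\nabla\Phi(U^\theta),\cI'(\vs)\rangle=\sin\theta\,\E'\mathcal L,\qquad
\langle\nabla\Phi(U^\theta),U\rangle=\dv(w)+\cos\theta\,\mathcal L+T,
\]
where $w_r=\vs_r^\T g_j$ for $r\in I_j$, and
\[
T=\sum_{j,\alpha}\nabla^2\Phi(U^\theta)[a_{j\alpha}e_j^\T,\beta_{j\alpha}].
\]
Since $dU^\theta/d\theta=-\sin\theta\,U+\cos\theta\,\cI'(\vs)$, the terms in $\mathcal L$ cancel in the derivative of $\E'\Phi(U^\theta)$. The same computation applies to $V^\theta=\cI^\theta(\vs_0)$, for which $T=0$. Marking its quantities with a superscript $0$, we obtain
\begin{equation}\label{interp}
\{\Phi(U)-\cM(\vs)\}-\{\Phi(V)-\cM(\vs_0)\}=\int_0^{\pi/2}\sin\theta\;\E'\big[\dv(w-w^0)+T\big]\,d\theta .
\end{equation}
All bounds below are uniform in $\theta$.

\textit{Step 3: the Skorokhod integral.} We show that
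\begin{equation}\label{sk}
\E\dv(w-w^0)^2\le C(\delta_n^2+k\ell_n^2).
\end{equation}
On $I_j$ we have $w_r-w_r^0=\vs_r^\T(g_j-g_j^0)+\Xi_r^\T g_j^0$. The first term contributes at most $Ck^{-1}\E\|U^\theta-V^\theta\|_F^2\le C\delta_n^2$ to $\E\|w-w^0\|^2$. The vector $g_j^0$ is a bounded, odd, Lipschitz function of the $j$-th column of $V^\theta$. The Poincar\'e inequality thus gives $\E_j|\xi^\T g_j^0|^2\le C|\xi|^2/k$ for $\mathcal H_j$-measurable $\xi$. It also gives
\begin{equation}\label{poi}
\E\|\Xi_r-\E_j\Xi_r\|_F^2\le p\ell_n^2 .
\end{equation}
Splitting $\Xi_r$ into $\E_j\Xi_r$ and the rest, we get $\E|\Xi_r^\T g_j^0|^2\le C(\delta_n^2+k\ell_n^2)$.

Next, for $r\in I_j$,
\[
\partial_{l\alpha}(w_r-w_r^0)=(\partial_{l\alpha}\vs_r)^\T g_j+\Xi_r^\T\partial_{l\alpha}g_j^0+\vs_r^\T\partial_{l\alpha}(g_j-g_j^0).
\]
We square each term, sum over $(l,\alpha)$, integrate over $r$ and take expectations. The first term gives at most $Ck\ell_n^2$. For the others, note that every $p\times k$ matrix $Z$ satisfies
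\begin{equation}\label{frame}
\sum_{l,\alpha}\langle Z,a^0_{l\alpha}e_l^\T\rangle^2\le K^2\|Z\|_F^2/k .
\end{equation}
Taking $Z=\nabla^2\Phi(V^\theta)[\xi e_j^\T]$ for each column $\xi$ of $\Xi_r$ shows that the second term gives at most $C\delta_n^2$. The third gives at most $C/k$ times the expectation of
\[
\sum_{l,\alpha}\Big(\|\beta_{l\alpha}\|_F^2+|a_{l\alpha}-a^0_{l\alpha}|^2+\big\|\{\nabla^2\Phi(U^\theta)-\nabla^2\Phi(V^\theta)\}[a^0_{l\alpha}e_l^\T]\big\|_F^2\Big).
\]
The three parts have expectations at most $kp\ell_n^2$, $p\delta_n^2$ and $Cp\delta_n^2$, the last by \eqref{hs} and \eqref{frame}. This proves \eqref{sk}.

\textit{Step 4: the leverage term.} We show that
\begin{equation}\label{lev}
\E|T|\le C(\sqrt k\,\ell_n+k\ell_n^2).
\end{equation}
By \eqref{der}, $T=-\sum_j\int T_j\,d\mu$, where $T_j=\sum_\alpha\epsilon_j^\T RH(\beta_{j\alpha})Ra_{j\alpha}$ and $R$ is taken at $U^\theta$. Fix $j$ and drop it from $a_{j\alpha}$, $\beta_{j\alpha}$ and $\partial_{j\alpha}$. It suffices to bound the finite partial sums over $\alpha$ uniformly.

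Put $\beta_{\alpha'\alpha}=\cI^\theta(\partial_{\alpha'}\partial_\alpha\vs)$. Let $N_1$ be the spectral norm of the block row $(H(\beta_\alpha))_\alpha$, which equals that of the block column. Let $N_2$ be the spectral norm of $(H(\beta_{\alpha'\alpha}))_{\alpha',\alpha}$. Since $\beta_{\alpha'\alpha}=\beta_{\alpha\alpha'}$, Lemma \ref{lem:norm} applied to the three block matrices of Assumption \ref{a2} gives
\[
\|N_1\|_{L^4}\le C\ell_n,\qquad\|N_2\|_{L^2}\le C\ell_n^2 .
\]

A superscript $\circ$ means that the $j$-th column is replaced by zero, which does not increase $N_1$ or $N_2$. Let $u=\int_{I_j}\vs\,dW^\theta$, and let $R^\circ$ be the resolvent at $(U^\theta)^\circ$. Then $R-R^\circ$ has rank at most two, so $\|R-R^\circ\|_F\le C$. Also $R^\circ\epsilon_j=-\epsilon_j/z$, and the resolvent identity gives
\begin{equation}\label{loo}
R\epsilon_j=R_{jj}(\epsilon_j-R^\circ u).
\end{equation}
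Define
\[
\xi_\alpha=R^\circ a_\alpha,\qquad \xi=(\xi_\alpha)_\alpha,\qquad \chi=R^\circ\sum_\alpha H(\beta_\alpha^\circ)\xi_\alpha .
\]
We have $\sum_\alpha|(R-R^\circ)a_\alpha|^2\le C/k$. Replacing $Ra_\alpha$ by $\xi_\alpha$ therefore changes $T_j$ by at most $CN_1/\sqrt k$. Since $\epsilon_j^\T\xi_\alpha=0$ and $\epsilon_j^\T H(\beta_\alpha^\circ)=0$, \eqref{loo} shows that the resulting expression is
\begin{equation}\label{two}
R_{jj}\Big(\sum_\alpha\xi_\alpha^\T\int_{I_j}\partial_\alpha\vs\,dW^\theta-\chi^\T\int_{I_j}\vs\,dW^\theta\Big).
\end{equation}

The vectors $\xi$ and $\chi$ depend on the noise in $I_j$ only through the volatility. We have $|\xi|\le C$ and $|\chi|\le CN_1$. From $\partial_{\alpha'}R^\circ=-R^\circ H(\beta^\circ_{\alpha'})R^\circ$ and $\sum_{\alpha,\alpha'}|\partial_{\alpha'}a_\alpha|^2\le pL_j^2/k$, we get $|\partial_j\xi|\le C(N_1+L_j)$. Furthermore,
\[
\partial_{\alpha'}\chi=R^\circ\Big(-H(\beta^\circ_{\alpha'})\chi+\sum_\alpha H(\beta^\circ_{\alpha'\alpha})\xi_\alpha+\sum_\alpha H(\beta^\circ_\alpha)\partial_{\alpha'}\xi_\alpha\Big),
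\]
so $|\partial_j\chi|\le C(N_1^2+N_2+N_1L_j)$. Apply Lemma \ref{lem:dec} to the first term of \eqref{two} with $A$ the block column $(\partial_\alpha\vs)_\alpha$, and to the second with $A=\vs$. This yields $\E|T_j|\le C(k^{-1/2}\ell_n+\ell_n^2)$. Summing over $j$ proves \eqref{lev}.

\textit{Step 5: the drift.} Take $\theta=0$. Taylor's formula gives $|\Phi(\widehat U)-\Phi(U)-\sum_jg_j^\T m_j|\le Ch$. Let $\bar m_j=(kn)^{-1/2}b_{t_n+(j-1)/n}$. It is $\mathcal H_j$-measurable, and $\E|m_j-\bar m_j|\le C\omega_n/\sqrt n$. By \eqref{der} and \eqref{loo}, $g_j^\T\bar m_j=-\int R_{jj}\,u^\T R^\circ\bar m_j\,d\mu$. Lemma \ref{lem:dec} with the vector $R^\circ\bar m_j$ gives $\E|g_j^\T\bar m_j|\le Cn^{-1/2}(k^{-1/2}+\ell_n)$. Hence
\begin{equation}\label{drift}
\E|\Phi(\widehat U)-\Phi(U)|\le C\big(\sqrt h+\sqrt k\,\ell_n+k\omega_n/\sqrt n\big).
\end{equation}

\textit{Step 6: the centering.} In this step the path $\vs$ is held fixed, and $d^2=p^{-1}\int_0^1\|\Xi_r\|_F^2dr$. Consider the enlarged path $\vs^{(N)}_r=\Id_N\otimes\vs_{Nr-\lfloor Nr\rfloor}$, sampled on $Nk$ intervals. Proposition \ref{pro:mix} gives
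\begin{equation}\label{amp}
p\int f\,dF_n=\lim_{N\to\infty}N^{-1}\cM(\vs^{(N)}).
\end{equation}
We interpolate between $N$ independent copies of the model and its enlargement, in the manner of Bandeira et al.\ (2023). For $\rho\in[0,1]$, let $U_\rho$ consist of $N\times N$ independent blocks. Block $(i',i)$ is a copy of $\cI'(\vs)$ multiplied by $\{(1-\rho)1_{\{i'=i\}}+\rho/N\}^{1/2}$. Then $\psi(\rho)=N^{-1}\E\Phi(U_\rho)$ satisfies $\psi(0)=\cM(\vs)$ and $\psi(1)=N^{-1}\cM(\vs^{(N)})$.

The covariance of column $\iota=(i,j)$ has $\rho$-derivative $\Gamma_\iota=(\Id_N/N-e_ie_i^\T)\otimes C_j$. Let $R$ be the resolvent at $U_\rho$, let $P$ be its upper left $Np\times Np$ block, and let $x_\iota$ consist of the first $Np$ coordinates of $R\epsilon_\iota$. Gaussian integration by parts and \eqref{der} give
\[
\psi'(\rho)=-\frac1{2N}\sum_\iota\int\E\big[R_{\iota\iota}\tr(\Gamma_\iota P)+x_\iota^\T\Gamma_\iota x_\iota\big]\,d\mu .
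\]
By symmetry, the $N$ diagonal blocks of $\E P$ are equal, so $\E\tr(\Gamma_\iota P)=0$. The Poincar\'e inequality gives $\operatorname{Var}R_{\iota\iota}\le C/k$ and $\operatorname{Var}\tr(\Gamma_\iota P)\le C\|\Gamma_\iota\|_F^2/k\le C/k^2$. So the first summand contributes $O(k^{-1/2})$ to $\psi'$. The second contributes $O(1)$, because $\|\Gamma_\iota\|\le C/k$. Both bounds are uniform in $N$.

Now build $V_\rho$, $x^0_\iota$ and $\Gamma^0_\iota$ from the constant path $\vs_0$ with the same Brownian motions. Then $\sum_\iota\E|x_\iota-x_\iota^0|^2\le C\E\|U_\rho-V_\rho\|_F^2=CNpd^2$. By the Cauchy--Schwarz inequality, replacing $x_\iota$ by $x^0_\iota$ changes $\psi'$ by at most $Cd$. The vector $x^0_\iota$ is an odd Lipschitz function of column $\iota$, so $\E|\xi^\T x_\iota^0|^2\le C|\xi|^2/k$ for fixed $\xi$. Replacing $\Gamma_\iota$ by $\Gamma^0_\iota$ in the second summand then costs at most
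\[
\frac C{Nk}\sum_\iota\|\Gamma_\iota-\Gamma_\iota^0\|_*\le\frac Ck\int_0^1\|\vs_r\vs_r^\T-\vs_0\vs_0^\T\|_*\,dr\le Cd .
\]
Integrating over $\rho$ and letting $N\to\infty$, we obtain
\begin{equation}\label{mean}
\Big|\Big\{\cM(\vs)-p\int f\,dF_n\Big\}-\Big\{\cM(\vs_0)-p\int f\,dF^{y_n,c_{t_n}}\Big\}\Big|\le C(d+k^{-1/2}),
\end{equation}
and each expression in braces is bounded by $C$.

Since $\E d\le\delta_n$, the bounds \eqref{interp}, \eqref{sk}, \eqref{lev}, \eqref{drift} and \eqref{mean} prove \eqref{main}. Finally, the Poincar\'e inequality gives $\E\{\Phi(V)-\cM(\vs_0)\}^2\le Ck^{-1}\E\|\nabla\Phi(V)\|_F^2\le C$. Hence $\E|\int f\,d\widetilde G_n|\le C$. \hfill$\square$

\subsection{Linear spectral statistics (LSS)}

We first recall the classical CLT in the real Gaussian case. Fix $0\le\lambda_-\le\lambda_+<\infty$ and an open interval
\[
O\supset\big[\lambda_-1_{\{y<1\}}(1-\sqrt y)^2,\ \lambda_+(1+\sqrt y)^2\big].
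\]

\begin{pro}[Bai and Silverstein, 2004, Theorem 1.1]\label{pro:bs}
Let $S=k^{-1}\sum_{j\le k}x_jx_j^\T$ with $x_j$ independent $N(0,\Sigma_p)$. Suppose that $\Sigma_p$ is nonrandom with spectrum in $[\lambda_-,\lambda_+]$, and that $F^{\Sigma_p}\to H$. If $f_1,\dots,f_m$ are analytic on $O$, then $(p\int f_i\,d(F^S-F^{y_n,\Sigma_p}))_{i\le m}$ converges in distribution to a Gaussian vector $(X_{f_i})_{i\le m}$ with
\begin{align*}
\E X_f&=-\frac1{2\pi\mathrm i}\oint f(z)\frac{y\int\underline m^3x^2(1+x\underline m)^{-3}dH(x)}{\{1-y\int\underline m^2x^2(1+x\underline m)^{-2}dH(x)\}^2}\,dz,\\
\operatorname{Cov}(X_f,X_g)&=-\frac1{2\pi^2}\oint\!\!\oint\frac{f(z_1)g(z_2)\,\underline m'(z_1)\underline m'(z_2)}{\{\underline m(z_1)-\underline m(z_2)\}^2}\,dz_1dz_2 .
\end{align*}
Here $\underline m=\underline m(z)$ is the Stieltjes transform solving $z=-1/\underline m+y\int x(1+x\underline m)^{-1}dH(x)$. The contours are disjoint, positively oriented, and enclose the limiting spectrum.
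\end{pro}

Denote this Gaussian law by $\mathcal N_{y,H}$. Convergence conditionally on $\mathcal F_t$ means that the conditional laws converge weakly in probability. Our main result is the following.

\begin{thm}\label{thm:clt}
Suppose that Assumptions \ref{a1} and \ref{a2} hold, and that
\begin{enumerate}[label=(\roman*)]
\item $k/n\to0$, $\delta_n\to0$, $k\ell_n^2\to0$ and $k\omega_n/\sqrt n\to0$;
\item $F^{c_t}\to H_t$ almost surely, and the spectrum of $c_{t_n}$ lies in $[\lambda_-,\lambda_+]$ with probability tending to one.
\end{enumerate}
Let $f_1,\dots,f_m\in C^\infty(\R)$ be analytic on $O$. Then, conditionally on $\mathcal F_t$,
\begin{equation}\label{clt}
\Big(\tr f_i(\hc)-p\int f_i\,dF_n\Big)_{i\le m}\longrightarrow^d\mathcal N_{y,H_t}.
\end{equation}
The $f_i$ need only be defined on $O$ if, in addition,
\begin{equation}\label{op}
\sup_{s\in J}\|\sigma_s-\sigma_{t_n}\|\longrightarrow^p0 .
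\end{equation}
\end{thm}
\textit{Proof.} By Lemma \ref{lem:norm}, $\|\widehat U\|+\|V\|=O_p(1)$. The same lemma applied to $\vs^{(N)}$, together with Proposition \ref{pro:mix}, shows that the support of $F_n$ is bounded by a constant. We may therefore multiply a test function by a cutoff, and \eqref{main} with (i) gives
\begin{equation}\label{couple}
\int f\,d\widehat G_n=\int f\,d\widetilde G_n+o_p(1)\qquad\text{for all }f\in C^\infty(\R).
\end{equation}

The Brownian increments in $V$ are independent of $\mathcal F_t$, except for the first. Replace that one by the corresponding increment of $W'$. After a cutoff we have $|\nabla\Phi\,e_1|\le C$, so by the Poincar\'e inequality $\Phi(V)$ changes by $O_p(k^{-1/2})$. Given $\mathcal F_t$, the new matrix is a Gaussian sample with population covariance $c_{t_n}$. Also $F^{c_{t_n}}\to H_t$ in probability, because $p^{-1}\E\|c_t-c_{t_n}\|_F^2\le C\delta_n^2$. Every subsequence thus has a further subsequence along which Proposition \ref{pro:bs} applies almost surely. This proves the conditional CLT for $\widetilde G_n$, and \eqref{couple} gives \eqref{clt}.

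Under \eqref{op}, Lemma \ref{lem:norm} and bounded convergence give $\|\widehat U-V\|\to^p0$. The lemma also gives $\E'\|\cI'(\vs^{(N)})-\cI'(\vs_0^{(N)})\|\le C\sup_r\|\Xi_r\|$ for all $N$. Apply Weyl's inequality for singular values and the convergence of the extreme Wishart eigenvalues, letting $N\to\infty$ in the case of $F_n$. With probability tending to one, $F^{\hc}$ and $F_n$ are then supported in a fixed compact subinterval of $O$. The values of $f_i$ elsewhere do not matter. \hfill$\square$

\medskip
We next consider other centerings. Two of them do not use Assumption \ref{a2}. For $f\in C_c^\infty(\R)$, put $\phi(r,A)=\E'\Phi(A+\cI'(\vs_01_{(r,1]}))$. Let $\widehat U(r)$ and $V(r)$ be $\widehat U$ and $V$ with all integrals stopped at rescaled time $r$. Writing $\nabla_j$ for the derivative in the $j$-th column, define
\[
\mathcal B_n(f)=\sum_j\int_{I_j}\Big[\sqrt h\,b_{t_n+hr}^\T\nabla_j\phi+\frac12\tr\big\{(c_{t_n+hr}-c_{t_n})\nabla_j^2\phi\big\}\Big](r,\widehat U(r))\,dr .
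\]
This is the analogue of the tracking error of a hedge with misspecified volatility (El Karoui et al., 1998).

\begin{thm}\label{thm:cen}
Suppose that Assumption \ref{a1} and condition (ii) of Theorem \ref{thm:clt} hold, and that $k/n\to0$. Then \eqref{clt} holds with $p\int f_i\,dF_n$ replaced by
\begin{enumerate}[label=(\alph*)]
\item $p\int f_i\,dF^{y_n,\bar c}$, if Assumption \ref{a2} and condition (i) hold and $p\delta_n^2\to0$;
\item $p\int f_i\,dF^{y_n,c_t}$, if $p\delta_n\to0$ and $p^2/n\to0$;
\item $p\int f_i\,dF^{y_n,c_{t_n}}+\mathcal B_n(f_i)$, if the $f_i$ have compact support and either $p\delta_n^2\to0$ or \eqref{op} holds.
\end{enumerate}
In (a) and (b), the $f_i$ need only be defined on $O$.
\end{thm}
\textit{Proof.} In each case $\delta_n\to0$, so the conditional CLT for $\widetilde G_n$ holds. Its proof did not use Assumption \ref{a2}. In (a) and (b), the matrices $\widehat U-V$, $\bar c-c_{t_n}$ and $c_t-c_{t_n}$ are $o_p(1)$ in Frobenius norm. So we may take $f\in C_c^\infty(\R)$.

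(a) Fix the path. Let $\bar\vs=\int_0^1\vs_rdr$ and $v=\int_0^1\|\vs_r-\bar\vs\|_F^2dr\le\int_0^1\|\Xi_r\|_F^2dr$. Expand $\Phi(\cI'(\vs))$ around $\cI'(\bar\vs)$. The linear term has mean $\sum_j\tr\{\Theta\int_{I_j}(\vs_r-\bar\vs)dr\}$, where
$\Theta=k\E'[(W'_{j/k}-W'_{(j-1)/k})\{\nabla\Phi(\cI'(\bar\vs))e_j\}^\T]$.
By exchangeability $\Theta$ does not depend on $j$, so this mean is zero. Hence $|\cM(\vs)-\cM(\bar\vs)|\le Cv$.

The matrix $\bar c-\bar\vs\bar\vs^\T$ is nonnegative definite with trace $v$. Add to each column of $\cI'(\bar\vs)$ an independent centered Gaussian vector with covariance $(\bar c-\bar\vs\bar\vs^\T)/k$. A second expansion gives $|\cM(\bar\vs)-\cM(\bar c^{1/2})|\le Cv$. The constants are dimension-free, so we may apply both bounds to $\vs^{(N)}$. By \eqref{amp}, $p|\int f\,d(F_n-F^{y_n,\bar c})|\le Cv=O_p(p\delta_n^2)$.

(b) Since $\|\nabla\Phi\|_F\le C\sqrt p$, we have $\E|\Phi(\widehat U)-\Phi(V)|\le C(p\delta_n+p/\sqrt n)$. The same gradient bound for the enlarged matrices, with \eqref{amp}, gives
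\[
p\Big|\int f\,d(F^{y_n,c_t}-F^{y_n,c_{t_n}})\Big|\le C\sqrt p\,\|\sigma_t-\sigma_{t_n}\|_F=O_p(p\delta_n).
\]

(c) On $I_j$ we have $\partial_r\phi+\frac12\tr(c_{t_n}\nabla_j^2\phi)=0$. It\^o's formula gives
\[
\Phi(\widehat U)-\Phi(V)-\mathcal B_n(f)=\sum_j\int_{I_j}\big\{\vs_r^\T\nabla_j\phi(r,\widehat U(r))-\vs_0^\T\nabla_j\phi(r,V(r))\big\}^\T dW_r .
\]
The integrand has norm at most $C(\|\Xi_r\|+\|\widehat U(r)-V(r)\|)$. This tends to zero in $L^2$, uniformly in $r$. Use the Frobenius norm if $p\delta_n^2\to0$, and Lemma \ref{lem:norm} under \eqref{op}. \hfill$\square$

\medskip
The following examples show that the rate conditions on the volatility in Theorems \ref{thm:clt} and \ref{thm:cen}(a,b) are sharp.

\begin{pro}\label{pro:sharp}
Let $t=0$, $b=0$, $q=p$ and $k/n\to0$.
\begin{enumerate}[label=(\alph*)]
\item Let $\sigma_s=(1+s^\gamma)^{1/2}\Id_p$ with $0<\gamma\le1$. The conclusion of Theorem \ref{thm:cen}(a) holds for all test functions if and only if $p\delta_n^2\to0$. That of Theorem \ref{thm:cen}(b) holds if and only if $p\delta_n\to0$.
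\item There is a model satisfying Assumptions \ref{a1} and \ref{a2}, with $c_0=\Id_p$, $k\ell_n^2=O(1)$ and $p\delta_n=O(1)$, in which $\int x^2d\widehat G_n-\int x^2d\widetilde G_n\to^p2y/3$. In particular, \eqref{clt} fails.
\item There is a nonrandom volatility satisfying all conditions of Theorem 2 of LLLZ for which $p\int x\,d(F^{\hc}-F^{y_n,c_0})\to^p\infty$.
\end{enumerate}
\end{pro}
\textit{Proof.} (a) Here $\ell_n=0$ and $\delta_n\asymp h^\gamma$, so Theorem \ref{thm:clt} applies. Let $\xi$ be uniform on $[0,1]$. By \eqref{mom},
\[
p\int x^2d(F_n-F^{y_n,\bar c})\sim y\operatorname{Var}(\xi^\gamma)\,ph^{2\gamma},\qquad
p\int x\,d(F_n-F^{y_n,c_0})=\frac{ph^\gamma}{1+\gamma}.
\]
This proves necessity. Sufficiency is Theorem \ref{thm:cen}, since $ph^\gamma\to0$ implies $p^2/n\to0$.

(b) Let $k$ be even and $\sigma_0=\Id_p$. Split $V=(V_1,V_2)$ into halves, and put $S_i=V_iV_i^\T$, $\tau=p+\tr S_1$ and $A=S_1/\tau$. Set $\sigma_s=\Id_p+A1_{\{s\ge h/2\}}$. This process is adapted, $\|A\|\le1$ and $\E\|A\|_F^2\le C/p$. So $p\delta_n=O(1)$.

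For $j\le k/2$, only the $p$ constant directions in $L^2(I_j;\R^p)$ give nonzero derivatives. With $v_j=Ve_j$, these are
\[
\partial_\alpha S_1=(e_\alpha v_j^\T+v_je_\alpha^\T)/\sqrt k,\qquad\partial_{\alpha'}\partial_\alpha S_1=(e_\alpha e_{\alpha'}^\T+e_{\alpha'}e_\alpha^\T)/k .
\]
Differentiate $\tau A=S_1$ twice and use $\tau\ge p$. The block matrices of first and second derivatives of $A$ then have Frobenius norms at most $C|v_j|/p$ and $C(1+|v_j|^2)/p$. Hence $L_j^2=C(1+|v_j|^2)/p$ is admissible, and $k\ell_n^2=O(1)$.

Since $U-V=(0,AV_2)$ and $\|A\|=O_p(1/p)$,
\[
\tr\hc^{\,2}-\tr\tc^{\,2}=4\tr\{AS_2(S_1+S_2)\}+o_p(1)=2\tr AS_1+(1+2y)\tr A+o_p(1).
\]
The second equality uses $\E S_2=\Id_p/2$, $4\E S_2^2=(1+2y_n+2/k)\Id_p$ and the Poincar\'e inequality given $V_1$. By \eqref{mom}, the two centerings differ by $2(1+y)\tr A+o_p(1)$. What remains is $(2\tr S_1^2-\tr S_1)/\tau$. It tends to $2y/3$, because $p^{-1}\tr S_1\to1/2$ and $p^{-1}\tr S_1^2\to1/4+y/2$.

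(c) Let $k=p=\lfloor n^{3/7}\rfloor$ and $\sigma_s=\{1+\min(\sqrt p\,s,1)\}Q_p$. Here $Q_p$ is the orthogonal discrete cosine matrix, whose entries are at most $\sqrt{2/p}$ in absolute value. The entries of $\sigma$ are uniformly bounded and Lipschitz, so $\gamma=1$. The eigenvalues of $c_s$ lie in $[1,4]$, and $F^{c_s}$ converges for each $s$. Also $p^{3/2}/n\to0$ and $qp^{7/2}/n^2\asymp n^{-1/14}\to0$, so the conditions of LLLZ hold. However, $\tr\hc$ has bounded variance, while $\E\tr\hc-\tr c_0\ge p^{5/2}/n\asymp n^{1/14}$. \hfill$\square$

\begin{rmk}
The proof in LLLZ bounds the change in the statistic by $C\sqrt p\,\|\widehat U-V\|_F^2$, whereas the inequality it invokes gives $C\sqrt p\,\|\widehat U-V\|_F$. Their entrywise H\"older condition implies $\delta_n^2\le Cqh^{2\gamma}$. By Theorem \ref{thm:cen}(b), their conclusion holds under Assumption \ref{a1} when $qp^{2\gamma+2}/n^{2\gamma}\to0$ and $p^2/n\to0$. On the rest of their range $p\delta_n^2\to0$, so Theorem \ref{thm:cen}(c) supplies the missing term.
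\end{rmk}

To compare the admissible dimensions, let $p=q\asymp n^a$ and $0<\gamma\le1/2$. Suppose that the entries of $\sigma$ have H\"older order $\gamma$, that $\delta_n=O(h^\gamma)$, and that $\ell_n+\omega_n=O(n^{-\gamma})$. This is the case in the first model of Remark \ref{rmk:ex} when $b$, $\zeta$ and $\Lambda$ are correspondingly regular.
\begin{enumerate}
\item The condition of LLLZ is $a<4\gamma/(4\gamma+5)$, which is $a<2/7$ for $\gamma=1/2$.
\item Centering at $c_t$ is valid for $a<\gamma/(\gamma+1)$, which is $a<1/3$ for $\gamma=1/2$.
\item Centering at $\bar c$ is valid for $a<2\gamma/(2\gamma+1)$, which is $a<1/2$ for $\gamma=1/2$.
\item Centering at $F_n$ is valid for all $p=o(n^{2\gamma})$, which is $p=o(n)$ for $\gamma=1/2$. Without leverage, and with $\omega_n=O(n^{-1/2})$, it is valid for all $p=o(n)$ and every $\gamma$.
\end{enumerate}

\section{Application}\label{sec:app}

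In this section, Assumptions \ref{a1} and \ref{a2} and condition (i) of Theorem \ref{thm:clt} are in force. The centerings above are not observable, but they drop out of the following statistics.

\subsection{Identity test}

For $H_0:c_t=\Id_p$, LLLZ adapt the statistics of Bai et al.\ (2009) and Ledoit and Wolf (2002):
\begin{align*}
Z^{\rm BJYZ}&=\frac{\tr\hc-\log\det\hc-p-p\{1+(y_n^{-1}-1)\log(1-y_n)\}+\frac12\log(1-y_n)}{\{-2\log(1-y_n)-2y_n\}^{1/2}},\\
Z^{\rm LW}&=\frac{\tr(\hc-\Id_p)^2-k^{-1}(\tr\hc)^2}{2y_n}-\frac12 .
\end{align*}

\begin{thm}\label{thm:id}
Under $H_0$, if $p\delta_n^2\to0$, then $Z^{\rm LW}\to^dN(0,1)$. If also $y<1$, then $Z^{\rm BJYZ}\to^dN(0,1)$.
\end{thm}
\textit{Proof.} Both $\|\bar c-\Id_p\|_F^2$ and $\|c_{t_n}-\Id_p\|_F^2$ are $O_p(p\delta_n^2)$, so condition (ii) holds. Let $G_1,G_2,G_3$ be $p\int f\,d(F^{\hc}-F^{y_n,\bar c})$ for $f=x,x^2,\log x$, the last only when $y<1$. By Theorem \ref{thm:cen}(a), their joint limit is the same as for independent $N(0,\Id_p)$ data. From \eqref{mom} and the identity $p\int\log x\,d(F^{y_n,\bar c}-F^{y_n,\Id_p})=\log\det\bar c$,
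\begin{align*}
\tr(\hc-\Id_p)^2-k^{-1}(\tr\hc)^2&=G_2-2(1+y)G_1+\|\bar c-\Id_p\|_F^2+o_p(1),\\
p\int(x-\log x-1)\,d(F^{\hc}-F^{y_n,\Id_p})&=G_1-G_3+(\tr\bar c-\log\det\bar c-p).
\end{align*}
The terms in $\bar c$ on the right are $O_p(\|\bar c-\Id_p\|_F^2)=o_p(1)$. So both statistics have the same limits as for independent Gaussian data. These are standard normal by Bai et al.\ (2009, Theorem 3.1) and Ledoit and Wolf (2002, Proposition 7). \hfill$\square$

\subsection{Sphericity test}

For sphericity, LLLZ use John's statistic $Z^{\rm J}$ below. We also consider a version without the diagonal terms, following the U-statistic of Chen et al.\ (2010). Let $\widehat u_j=h^{-1/2}\Delta_jX$ and $Q=\sum_{i\ne j}(\widehat u_i^\T\widehat u_j)^2$, and define
\[
Z^{\rm J}=\frac12\Big(\frac{kp\tr\hc^{\,2}}{(\tr\hc)^2}-k-p-1\Big),\qquad
Z^{\rm CZZ}=\frac12\Big(\frac{kp\,Q}{(\tr\hc)^2}-k+1\Big).
\]

\begin{thm}\label{thm:sph}
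(a) If $c_t=\kappa\Id_p$ for a constant $\kappa>0$ and $p\delta_n^2\to0$, then $Z^{\rm J}\to^dN(0,1)$.

(b) If $c_s=\kappa_s\Id_p$ for all $s\in J$, where $\kappa$ is a random process bounded below by a positive constant, then $Z^{\rm CZZ}\to^dN(0,1)$.
\end{thm}
\textit{Proof.} (a) By scale invariance, take $\kappa=1$. With $\bar\kappa=p^{-1}\tr\bar c\to^p1$, we have $\tr\hc=p\bar\kappa+G_1$ and $\tr\hc^{\,2}=p\bar\kappa^2(1+y_n)+G_2+o_p(1)$. Hence $2Z^{\rm J}+1=y^{-1}\{G_2-2(1+y)G_1\}+o_p(1)$. The limit is therefore that of $Z^{\rm LW}$.

(b) Let $u_j,v_j$ be the columns of $U,V$, and put $\tau_j=\tr C_j$ and $\tau_0=k^{-1}\tr c_{t_n}$. We first show that
\begin{equation}\label{quart}
\sum_j(|\widehat u_j|^4-\tau_j^2)=\sum_j(|v_j|^4-\tau_0^2)+o_p(1).
\end{equation}
Since $\max_j|u_j|=O_p(1)$, removing the drift changes the left side by at most $O_p(1)\sum_j(|u_j^\T\bar m_j|+|m_j-\bar m_j|+|m_j|^2)$. This is $O_p(\sqrt h+k\omega_n/\sqrt n)$.

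Put $\zeta_j=|u_j|^2-\tau_j$ and $\zeta_j^0=|v_j|^2-\tau_0$. These are martingale differences with conditional variances at most $C/k$. With $u_j(r)$ and $v_j(r)$ denoting the stopped integrals,
\[
\zeta_j-\zeta_j^0=2\int_{I_j}\big[\vs_r^\T\{u_j(r)-v_j(r)\}+\Xi_r^\T v_j(r)\big]^\T dW_r .
\]
Split $\Xi_r$ into $\E_j\Xi_r$ and the rest, and use \eqref{poi}, $\|\Xi_r\|\le2K$ and $\E|v_j(r)|^4\le C$. This gives $k\E(\zeta_j-\zeta_j^0)^2\le C(\delta_n^2+\sqrt k\,\ell_n)\to0$. So $\sum_j\{\zeta_j^2-(\zeta_j^0)^2\}$ and $\sum_j(\zeta_j-\zeta_j^0)$ are $o_p(1)$.

The Poincar\'e inequality gives $\E(\tau_j-\E_j\tau_j)^2\le C\ell_n^2$, so $\sum_j(\tau_j-\E_j\tau_j)\zeta_j=O_p(\sqrt k\,\ell_n)$. The variable $\E_j\tau_j$ is known at the start of $I_j$, so $\sum_j(\E_j\tau_j-\tau_0)\zeta_j$ is a martingale with variance at most $C\delta_n^2$. As $|u_j|^4-\tau_j^2=2\tau_j\zeta_j+\zeta_j^2$, this proves \eqref{quart}.

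Mark statistics computed from $V$ with a tilde. Since $Q=\tr\hc^{\,2}-\sum_j|\widehat u_j|^4$, equations \eqref{mom}, \eqref{couple} and \eqref{quart} give
\[
Q-p\bar\kappa^2=\widetilde Q-p\kappa_{t_n}^2+o_p(1),\qquad\tr\hc-p\bar\kappa=\tr\tc-p\kappa_{t_n}+o_p(1).
\]
The right sides are tight, and $\bar\kappa-\kappa_{t_n}\to^p0$. Thus $Z^{\rm CZZ}=\widetilde Z^{\rm CZZ}+o_p(1)$. By the law of large numbers, $\sum_j|v_j|^4=k^{-1}(\tr\tc)^2+2y\kappa_{t_n}^2+o_p(1)$, so $\widetilde Z^{\rm CZZ}=\widetilde Z^{\rm J}+o_p(1)$. Scale invariance and part (a) with constant volatility finish the proof. \hfill$\square$

\medskip
For diffusive volatility, the three tests of LLLZ are therefore valid for $k=o(\sqrt n)$. The test $Z^{\rm CZZ}$ is valid for $k=o(n)$, under the null hypothesis of sphericity throughout the window. The change of statistic is needed: in the model of Proposition \ref{pro:sharp}(a), which is spherical at all times, $Z^{\rm J}$ has a shift of order $p\delta_n^2$.

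\section{Conclusion and future work}\label{sec:conc}

The Bai--Silverstein fluctuations of the realized spot volatility matrix persist over every shrinking window when the volatility is diffusive and the leverage effect is smooth. The length of the window affects only the centering. The spot value can be used while $p\delta_n\to0$, the window average while $p\delta_n^2\to0$, and the system \eqref{mp} while $\delta_n\to0$.

Several questions remain open. The condition $k\ell_n^2\to0$ is sharp over the class in Assumption \ref{a2}, but we do not know whether it is necessary for the particular rough models of Remark \ref{rmk:ex}. For $k\asymp n$ and diffusive coefficients, Theorem \ref{thm:comp} gives tightness of the centered statistics but does not identify a limit. We have not treated price jumps or microstructure noise, and we have not studied finite sample performance.

\section*{References}
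\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Bai, Z., Jiang, D., Yao, J., Zheng, S. (2009). Corrections to LRT on large-dimensional covariance matrix by RMT. \textit{Ann. Statist.} 37, 3822--3840.
\item Bai, Z., Li, H., Pan, G. (2019). Central limit theorem for linear spectral statistics of large dimensional separable sample covariance matrices. \textit{Bernoulli} 25, 1838--1869.
\item Bai, Z., Silverstein, J.W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. \textit{Ann. Probab.} 32, 553--605.
\item Bandeira, A.S., Boedihardjo, M.T., van Handel, R. (2023). Matrix concentration inequalities and free probability. \textit{Invent. Math.} 234, 419--487.
\item Benaych-Georges, F., Couillet, R. (2016). Spectral analysis of the Gram matrix of mixture models. \textit{ESAIM Probab. Stat.} 20, 217--237. Numbering as in arXiv:1510.03463.
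\item Chen, S.X., Zhang, L.-X., Zhong, P.-S. (2010). Tests for high-dimensional covariance matrices. \textit{J. Amer. Statist. Assoc.} 105, 810--819.
\item El Karoui, N., Jeanblanc-Picqu\'e, M., Shreve, S.E. (1998). Robustness of the Black and Scholes formula. \textit{Math. Finance} 8, 93--126.
\item Hachem, W., Loubaton, P., Najim, J. (2008). A CLT for information-theoretic statistics of Gram random matrices with a given variance profile. \textit{Ann. Appl. Probab.} 18, 2071--2130.
\item Hazarika, J., Paul, D. (2026). CLT for linear spectral statistics of sample covariances of superimposition of separable covariance components. arXiv:2611.34323.
\item Heinrich, C., Podolskij, M. (2014). On spectral distribution of high dimensional covariation matrices. arXiv:1410.6764.
\item Koike, Y. (2019). Mixed-normal limit theorems for multiple Skorohod integrals in high-dimensions, with application to realized covariance. \textit{Electron. J. Stat.} 13, 1443--1522.
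\item Koike, Y. (2023). Spectral norm bounds for high-dimensional realized covariance matrices and application to weak factor models. arXiv:2310.06073.
\item Ledoit, O., Wolf, M. (2002). Some hypothesis tests for the covariance matrix when the dimension is large compared to the sample size. \textit{Ann. Statist.} 30, 1081--1102.
\item Liu, Q., Liu, Y., Liu, Z., Zhou, W. (2025). Spectral analysis of high-dimensional spot volatility matrix with applications. arXiv:2511.02660.
\item Nualart, D. (2006). \textit{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.
\item Pastur, L., Shcherbina, M. (2011). \textit{Eigenvalue Distribution of Large Random Matrices}. American Mathematical Society.
\item Ren, J., Han, X., Yang, Q., Chen, Y. (2026). Central limit theorem for linear spectral statistics of high-dimensional separable covariance matrices under general conditions. arXiv:2612.01336.
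\item Silverstein, J.W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. \textit{J. Multivariate Anal.} 55, 331--339.
\item Yang, X., Zheng, X., Chen, J. (2021). Testing high-dimensional covariance matrices under the elliptical distribution and beyond. \textit{J. Econometrics} 221, 409--423.
\item Zheng, X., Li, Y. (2011). On the estimation of integrated covariance matrices of high dimensional diffusion processes. \textit{Ann. Statist.} 39, 3121--3151.
\item Zhivotovskiy, N. (2024). Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. \textit{Electron. J. Probab.} 29. arXiv:2108.08198.
\end{list}
\end{document}
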